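# Top-p Filtering Without Mixing: Tracking Observable Hidden Markov Models at Nearly the Cost of Their Sparse Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Filters for large Hidden Markov Models (HMMs) save time by discarding improbable states. The known time-uniform bound for top-$p$ pruning requires mixing transitions and does not cover conditioning on observations. We give a guarantee that needs no mixing. Suppose that the sensor is $\alpha$-observable, i.e., it shrinks total variation distances by at most the factor $\alpha$, and that the exact posterior always has expected mass at most $\eta$ outside its $k$ most probable states. We show that a pruned filter that reinserts one guessed state per step has expected total variation error $O(\eta L)$ at all times and keeps $O(kL^2)$ states in expectation, where $L=O(\alpha^{-2}\log(1/\eta))$. For $\alpha\le 1/4$ and $\eta\le\alpha^5$, this error is optimal up to a constant among filters that access the transitions only by reading a vanishing fraction of their rows. We also show that observability makes posteriors sparse. If the prior and every transition row have at most $d$ nonzero entries, then, for fixed $\alpha<1$ and $d\ge2$ and after preprocessing the sensor, error $\varepsilon$ costs expected time $\varepsilon^{-\rho}\operatorname{polylog}(1/\varepsilon)$ per step, where $\rho=\ln d/\ln\frac1{1-\alpha}$. This cost is independent of the number of states and of the horizon, and the exponent is optimal for filters that list their output. The error bound extends to models that are observable only over several steps. Throughout, the observations are generated by the model.

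## 1 Introduction

Exact filtering in an HMM updates every state in every time step, even when the posterior is concentrated on a few of them. Consider a vehicle on a road network with millions of intersections and an unreliable position sensor. Usually only a handful of intersections are plausible, and we would like to pay only for those.

Marwitz et al. [1] propose to keep the *top-$p$* states, i.e., the most probable states with total mass at least $p$. They bound the error of predictions by $(1-p)/\gamma$ at all times, where $\gamma$ is the minimal mixing rate of the transitions. Three questions remain. First, the bound does not cover conditioning on observations. Second, $\gamma=0$ as soon as two states have no common successor, as in the road network. Third, nothing bounds the number of states kept. Based on their experiments, the authors advise against pruning states.

The main obstacle is that a pruned filter eventually discards the true state. Without mixing, it may never find that state again, however concentrated the exact posterior is. In this paper, we let the observations repair the damage. After pruning, we add a small weight to one state that is guessed from the latest observation. We call this step *reseeding*. The guess may be wrong most of the time, and the filter is never told when it is right.

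**Contribution.** Let $\eta_k$ be the largest expected mass, over all time steps, that the exact posterior has outside its $k$ most probable states. No filter with $k$ states has a smaller worst-time error. For $\alpha$-observable sensors, we show:

1. If $\eta_k\le\eta\le1/2$, the reseeded filter has expected error $O(\eta L)$ at all times and keeps $O(kL^2)$ states in expectation, where $L=O(\alpha^{-2}\log(1/\eta))$. The transitions are arbitrary. If observability needs $w$ steps, both bounds grow by a factor of at most $w$ (Theorem 4.6).
2. With no assumption on the posterior, top-$p$ pruning with reseeding has expected error $O\big((1-p)\,\alpha^{-4}\log^2\frac1{1-p}\big)$ at all times, for $p$ close to one (Corollary 4.7). Without reseeding, the error can tend to $1/2$.
3. If the prior and all transition rows have at most $d$ nonzero entries, the worst-case cost per step of error $\varepsilon$ is $\varepsilon^{-\rho}$ up to logarithmic factors, where $\rho=\ln d/\ln\frac1{1-\alpha}$. Here $\alpha<1$ and $d\geq 2$ are fixed, the sensor is preprocessed, and the output is an explicit list (Theorems 5.2 and 5.3).
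4. For $\alpha\le1/4$ and $\eta\le\alpha^5$, the error in item 1 is optimal up to a constant among all filters that access the transition matrix only by reading a vanishing fraction of its rows (Theorem 5.4).

**Related Work.** Beam pruning goes back to Lowerre [2], and pruning to a fixed mass appears in [3, 4]. Duran-Martin [5] motivates beam search by a one-step projection criterion. The time-uniform results of Boyen and Koller [6], Del Moral and Guionnet [7], and McDonald and Yüksel [8] use mixing transitions. Van Handel [9] proves time-averaged consistency of particle filters under ergodicity, without a rate.

The closest work concerns observability. Even-Dar, Kakade and Mansour [10] use it to control the accumulation of model errors. Golowich, Moitra and Rohatgi [11] show that it makes the exact filter forget a uniform initialization exponentially fast, with a prefactor that grows with the number of states. This forgetting result starts from a belief of full support, which pruning destroys, and it does not bound the number of active states.

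We borrow several ideas. Reinserting states suggested by the sensor is the *sensor resetting* heuristic of Lenser and Veloso [12]. Lemma 3.1 is a version of Dor's theorem on $\ell_1$-sequences in $L_1$ [13], with the usual proof by random signs. Power laws for search effort are classical in sequential decoding [14]. The order $\eta\log(1/\eta)$ for tracking a rarely changing bit, which drives Theorem 5.4, is due to Khasminskii and Zeitouni [15]. We prove the versions that we need.

**Structure.** Section 2 introduces observable HMMs and the benchmark. Section 3 defines the filter. Section 4 bounds its error. Section 5 evaluates its runtime and accuracy against lower bounds.

## 2 Observable Hidden Markov Models

We write distributions as row vectors. For a real vector $a$, let $\|a\|=\sum_x|a(x)|$ and $m(a)=\sum_x a(x)$. For a nonzero $a\ge0$, let $\hat a=a/\|a\|$. The total variation distance is $\delta(\mu,\nu)=\frac12\|\mu-\nu\|$.

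**Definition 2.1 (Hidden Markov Model).** An HMM has a set $S$ of $n$ states, a finite set $O$ of observations, a prior for $S_0$, a transition matrix $T(x,x')=P(S_{t+1}=x'\mid S_t=x)$, and a sensor $G(x,o)=P(O_t=o\mid S_t=x)$. The *exact posterior* is $\pi_t=P(S_t\mid O_{0:t})$, and the *exact prediction* is $\pi_t^-=P(S_t\mid O_{0:t-1})$.

Our assumption is that different state distributions lead to different observations.

**Definition 2.2 (Observability, cf. [10, 11]).** Let $G_w(x,\cdot)$ be the distribution of $O_{t:t+w-1}$ given $S_t=x$. For $0<\alpha\le1$, the HMM is *$(w,\alpha)$-observable* if all distributions $\mu,\nu$ satisfy
$$\delta(\mu G_w,\nu G_w)\ge\alpha\,\delta(\mu,\nu).$$
For $w=1$, this is a property of the sensor alone, which we then call *$\alpha$-observable*.

An $\alpha$-observable sensor needs at least $n$ possible observations. Larger values of $w$ allow small alphabets.

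**Example 2.3.** The vehicle's sensor reports the true intersection with probability $\alpha$ and a uniformly random one otherwise. Then $(\mu-\nu)G=\alpha(\mu-\nu)$, so the sensor is $\alpha$-observable on networks of every size.

We compare our filter with the best sparse description of the exact posterior.

**Definition 2.4 (Best $k$-State Error).** Let $A_t$ be a set of $k$ most probable states of $\pi_t$, or $A_t=S$ if $k\geq n$. For observation sequences of probability zero, choose a set of the same size arbitrarily. The *best $k$-state error* is
$$\eta_k=\sup_t P(S_t\notin A_t).$$

Every distribution on $k$ states has distance at least $1-\pi_t(A_t)$ from $\pi_t$. Hence $\eta_k$ is a lower bound even for a method that first computes $\pi_t$ exactly and only then prunes. Our filter does not know the sets $A_t$.

## 3 Inference with Reseeded Top-p Distributions

To reseed, we need a way of guessing the state that works whatever the state is.

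**Lemma 3.1 (Guessing Rule, cf. [13]).** In a $(w,\alpha)$-observable HMM, there are distributions $D(\cdot\mid g)$ on $S$, for $g\in O^w$, such that
$$\sum_g G_w(x,g)\,D(x\mid g)\ge\alpha^2/9\qquad\text{for all }x\in S.$$

*Proof.* Let $a$ be a real vector and $\nu$ a distribution. The vector $a-m(a)\nu$ sums to zero, so it is a multiple of a difference of distributions. Definition 2.2 and the triangle inequality give
$$\|aG_w\|\ge\alpha\|a\|-2|m(a)|.\tag{1}$$
Also $\|aG_w\|\ge|m(a)|$. Hence $\|aG_w\|\ge\frac\alpha3\|a\|$.

Fix a distribution $\mu$ and put $P(x,g)=\mu(x)G_w(x,g)$. Take $a(x)=\pm\mu(x)$ with independent uniform signs. Averaging over the signs and using the Cauchy–Schwarz inequality,
$$\frac\alpha3\le\sum_g\Big(\sum_xP(x,g)^2\Big)^{1/2}\le\sum_g\Big(P(g)\max_xP(x,g)\Big)^{1/2}\le\Big(\sum_g\max_xP(x,g)\Big)^{1/2}.$$
So, against every prior, some guessing rule succeeds with probability at least $\alpha^2/9$. By the minimax theorem, one randomized rule does so against every state. ∎

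The rule $D$ is computed once, by a linear program with $n|O|^w$ variables. For $w=1$, this program does not involve $T$.

We divide time into *blocks* $\{jw,\dots,jw+w-1\}$ and reseed at the end of each block.

**Definition 3.2 (Seed).** Given the observations $g$ of a block, draw a state $x$ from $D(\cdot\mid g)$. Run the forward algorithm through the block, starting from the point mass at $x$ and keeping the $K_0=\lceil18kw/\alpha^2\rceil$ largest entries after each observation. The *seed* $r$ is the normalized result at the last time of the block. If the result is zero, $r$ is the point mass at $x$.

For $w=1$, the seed is simply the guessed state.

**Definition 3.3 (Reseeded Top-$p$ Filter).** The parameters are $k$, a mass $p\in(0,1]$, a floor $\theta\in[0,1]$, and a seed weight $\lambda\in(0,1/2]$. Let $v_0$ be the prior. At time $t$:

1. Condition $v_t$ on $O_t$ to obtain $u_t$.
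2. Let $B_t$ consist of those top-$p$ states $x$ of $u_t$ with $u_t(x)\ge\theta$. Ties are broken in a fixed order.
3. Output $q_t$, the normalized restriction of $u_t$ to $B_t$.
4. If $t$ ends a block with seed $r$, set $v_{t+1}=\frac{q_t+\lambda r}{1+\lambda}\,T$. Otherwise, set $v_{t+1}=q_tT$.

If $O_t$ is impossible under $v_t$, we set $B_t=\emptyset$. If $B_t=\emptyset$, then $q_t$ is a fixed point mass.

The floor limits the work while the filter is off track. The seed is what makes the filter accurate, as the next example shows.

**Example 3.4.** A bit starts at $0$, flips with probability $\zeta>0$ per step, and is reported correctly with probability $(1+\alpha)/2<1$. This sensor is $\alpha$-observable. Given any $p<1$, choose $\zeta$ with $\frac{\zeta}{1-\zeta}\cdot\frac{1+\alpha}{1-\alpha}<\min\{1-p,1/2\}$. Without reseeding, the top-$p$ filter discards state $1$ in every step. Its expected error is $P(S_t=1)$, which tends to $1/2$.

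## 4 Bounding the Approximation Error

We first bound the error over one window of time and then combine windows. Within a window, we split the exact prediction into the part that the filter covers and the part that it has lost. The covered part stays accurate. On the lost part, a correct seed arrives and takes over with constant probability. Together, these two effects shrink the previous error by a constant factor.

Throughout this section, the HMM is $(w,\alpha)$-observable, and we assume
$$L=\Big\lceil\frac{200}{\alpha^2}\ln\frac1\lambda\Big\rceil,\qquad w\,\eta_k\le\lambda,\qquad 1-p+k\theta\le\frac{\lambda}{100\,wL}.\tag{2}$$
Our goal is the error bound $60\lambda L$. In the lemmas, we may therefore assume $\lambda L\le1/60$. Since $L\ge200\ln2$, this implies $\lambda\le1/8000$.

### 4.1 Approximation Error in a Single Window

We draw the filter's randomness in advance. Each block gets an independent *table* that assigns to every $g\in O^w$ a state drawn from $D(\cdot\mid g)$.

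Fix a target time $t$. A *window* runs from the start $s$ of a block to $t$. Its *length* is the number of its blocks that precede the block containing $t$. All our windows have length at most $2L$, so they meet at most $3L$ blocks. We fix the tables and the observations before $s$. Then $v_s$ is fixed, and $A_i$, $B_i$ and $q_i$ are functions of the word $h=o_s\cdots o_i$.

**Unnormalized vectors.** For a real vector $c$, define
$$c^{\emptyset}=c,\qquad c_{ho}(x)=c^h(x)\,G(x,o)\,\mathbf 1[x\in B],\qquad c^{ho}=c_{ho}T,$$
where $B$ is the filter's set after the word $ho$. Thus a subscript means "after pruning", and a superscript means "after the next transition". These maps are linear and preserve nonnegativity. Moreover,
$$\sum_o\|c^{ho}\|\le\sum_o\|c_{ho}\|\le\|c^h\|.\tag{3}$$
Consequently, the norms sum to at most $\|c\|$ over any set of words in which no word is a prefix of another.

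Define $z_h$ and $z^h$ by the same recursion from $z^\emptyset=v_s$, except that $z^h=(z_h+\lambda\|z_h\|r)T$ at the end of a block with seed $r$. Whenever $z_h\ne0$, the filter's output is $\hat z_h$ and its next prediction is $\hat z^h$. If $0\le c\le v_s$, then $c_h\le z_h$ and $c^h\le z^h$. Each block adds at most a fraction $\lambda$ to the total mass. So, for words of a fixed length within the window,
$$\sum_h\|z^h\|\le(1+\lambda)^{3L}\le2,\qquad\sum_h\|z_h-(v_s)_h\|\le(1+\lambda)^{3L}-1\le6\lambda L.\tag{4}$$

**Error and escape.** For $c\ge0$, let $P_c$ be the measure, of total mass $\|c\|$, on runs of the HMM that start with $S_s\sim c$. A run is *pruned* if $S_i\notin B_i$ for some time $i$ of the window. It *escapes* if $S_i\notin A_i$ for some such $i$. Write $X_s(c)=P_c(\text{escape})$, which is linear in $c$.

For a distribution $q$, put $\Delta(a,q)=\frac12\|a-m(a)q\|$. This is a seminorm in $a$, and $\Delta(a,q)\le\|a\|$. For a nonzero $a\ge0$, it equals $\|a\|\,\delta(\hat a,q)$. Define
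$$\mathcal E_s(c)=\sum_h\Delta\big(P_c(S_t=\cdot\,,\,O_{s:t}=h),\,q_t\big).$$
Then $\mathcal E_s(\pi_s^-)$ is the conditional expectation of $\delta(\pi_t,q_t)$.

Because $\Delta$ is a seminorm, $\mathcal E_s$ is subadditive. For the same reason, we may partition the runs into events and add their contributions. We use two rules:

- An event contributes at most its measure.
- Suppose that an event is decided before a later block start $s'$ and fixes all observations before $s'$. Then it contributes $\mathcal E_{s'}(c')$, where $c'=P_c(S_{s'}=\cdot\,,\text{ event})$. Moreover, $X_{s'}(c')\le P_c(\text{event and escape})$.

We start by showing that covered runs are rarely pruned unless they escape.

**Lemma 4.1 (Pruning the True State).** If $0\le c\le v_s$, then $P_c(\text{pruned, no escape})\le0.06\lambda$.

*Proof.* Consider runs with observations $ho$ that are first pruned at the last time $i$ of this word, in a state $x\in A_i\setminus B_i$. Their measure is
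$$c^h(x)G(x,o)\le z^h(x)G(x,o)=(z^hG)(o)\,u_i(x).$$
We have $u_i(A_i\setminus B_i)\le1-p+k\theta$. Sum over $x$, $o$ and $h$ using (4), and then over at most $3Lw$ times. The result is at most $6Lw(1-p+k\theta)\le0.06\lambda$. ∎

Next, we show that two hypotheses cannot both keep explaining the observations while they remain far apart.

Let $a^h$ come from a nonnegative vector of norm at most one. Let $b^h$ either come from another such vector or be $z^h$. Call a word of whole blocks *close* if $a^h,b^h\ne0$ and $\delta(\hat a^h,\hat b^h)\le1/10$. Let $U_j$ be the set of words of $j$ blocks with no close prefix. Prefixes include the empty word and the word itself.

**Lemma 4.2 (Merging or Separating).** $\displaystyle\sum_{h\in U_L}\sqrt{\|a^h\|\,\|b^h\|}\le2\lambda.$

*Proof.* For a block of observations $g$, we have $\|a^{hg}\|\le(a^hG_w)(g)$ and $\|b^{hg}\|\le(1+\lambda)(b^hG_w)(g)$. Let $h\in U_j$. If $a^h$ or $b^h$ is zero, the extensions of $h$ contribute nothing. Otherwise, observability gives $\delta(\hat a^hG_w,\hat b^hG_w)\ge\alpha/10$. The standard inequality $\sum_g\sqrt{\mu(g)\nu(g)}\le\sqrt{1-\delta(\mu,\nu)^2}$ yields
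$$\sum_{g:\,hg\in U_{j+1}}\sqrt{\|a^{hg}\|\,\|b^{hg}\|}\le\sqrt{1+\lambda}\;e^{-\alpha^2/200}\sqrt{\|a^h\|\,\|b^h\|}.\tag{5}$$
After $L$ blocks, the sum is at most $(1+\lambda)^{L/2}\lambda\le2\lambda$. ∎

We now bound the error on the part that the filter covers.

**Lemma 4.3 (Staying on Track).** Let $0\le c\le v_s$ and $\beta=1-\|c\|$.

- (i) In every window, $\mathcal E_s(c)\le\beta+7\lambda L+X_s(c)$.
- (ii) In a window of length at least $L$, $\mathcal E_s(c)\le\beta/5+2\lambda+7\lambda L+X_s(c)$.

*Proof.* Put $b=v_s-c$, so $\|b\|=\beta$. By Lemma 4.1, the pruned runs contribute at most $X_s(c)+0.06\lambda$. The other runs contribute $\sum_h\Delta(c_h,q_t)$, where the sum is over words ending at time $t$ with $c_h\ne0$.

For such a word, $q_t=\hat z_h$ and $\|c_h\|\le\|z_h\|$. Hence
$$\Delta(c_h,q_t)=\|c_h\|\,\delta(\hat c_h,\hat z_h)\le\min\{\|c_h\|,\,\Delta(z_h,\hat c_h)\}.$$
Write $z_h=c_h+b_h+(z_h-(v_s)_h)$ and use $\Delta(c_h,\hat c_h)=0$ and (4). We obtain
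$$\mathcal E_s(c)\le X_s(c)+7\lambda L+\sum_h\min\{\|c_h\|,\,\Delta(b_h,\hat c_h)\}.\tag{6}$$
The last sum is at most $\sum_h\|b_h\|\le\beta$, which proves (i).

For (ii), apply Lemma 4.2 to $c$ and $b$. By (3), the words that extend $U_L$ contribute at most
$$\sum_{h\in U_L}\min\{\|c^h\|,\|b^h\|\}\le2\lambda$$
to the sum in (6). Every other word has a shortest close prefix $f$. There we can write
$$b^f=\|b^f\|\,\hat c^f+e,\qquad\|e\|\le\|b^f\|/5.$$
Along an extension $h$ of $f$, the first summand remains a multiple of $c_h$. So $\Delta(b_h,\hat c_h)$ is at most the norm of the propagated vector $e$. By (3), all extensions of $f$ together contribute at most $\|b^f\|/5$. Summing over the shortest close prefixes gives at most $\beta/5$. ∎

Lemma 4.3 says nothing about a seed, because its additive term exceeds the seed's weight. We therefore apply Lemma 4.2 a second time, now to the seed and the entire filter, including all later seeds.

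**Lemma 4.4 (A Correct Seed Takes Over).** Let $\mu$ be a distribution with $\frac\lambda2\mu\le v_s$. In a window of length at least $L$,
$$\mathcal E_s(\mu)\le0.48+X_s(\mu).$$

*Proof.* Define close words with respect to $\mu^h$ and $z^h$. We partition the runs by what happens in the first $L$ blocks.

*The run is pruned before it reaches a close word.* By Lemma 4.1, applied to $\frac\lambda2\mu$, those runs of this kind that do not escape have measure at most $0.12$.

*The run is not pruned and reaches no close word.* Since $\|\mu^h\|\le\frac2\lambda\|z^h\|$, Lemma 4.2 bounds the measure of these runs by
$$\sum_{h\in U_L}\|\mu^h\|\le\sqrt{2/\lambda}\sum_{h\in U_L}\sqrt{\|\mu^h\|\,\|z^h\|}\le\sqrt{8\lambda}\le0.04.$$

*The run reaches its first close word $f$ without being pruned.* Let $s'$ be the time following $f$. Given this event, $S_{s'}$ has distribution $\mu'=\hat\mu^f$, and $\delta(\mu',v_{s'})\le0.1$. Split $\mu'$ into $\min(\mu',v_{s'})$ and a remainder of norm at most $0.1$. Lemma 4.3(i) gives
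$$\mathcal E_{s'}(\mu')\le0.1+0.1+7\lambda L+X_{s'}(\mu')\le0.32+X_{s'}(\mu').$$

Now add the contributions, weighting the last bound by $\|\mu^f\|$. The escapes are counted on disjoint events, so they total at most $X_s(\mu)$. The remaining terms total at most $0.12+0.04+0.32$. ∎

It remains to show that a correct seed arrives, whatever the filter currently believes.

**Lemma 4.5 (Recovery).** Consider a window of length $2L$, any $v_s$, and any $c\ge0$. On average over the tables of the window,
$$\mathcal E_s(c)\le\|c\|/2+X_s(c).$$

*Proof.* By scaling, assume $\|c\|=1$. Call a block a *hit* if the guess equals the true first state of the block, and the forward pass of Definition 3.2 keeps the true state throughout the block.

Condition on everything before a block and on its true first state $x$. The guess is correct with probability at least $\alpha^2/9$. Now consider the forward pass from $x$, whether or not $x$ is guessed. Given the observations and survival so far, the true state is distributed as the normalized vector of this pass before pruning. Each discarded entry of that vector is at most $1/K_0$. So the pass first loses the true state at a time $i$ with $S_i\in A_i$ with probability at most $wk/K_0\le\alpha^2/18$.

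Thus each block contains a hit or an escape with conditional probability at least $\alpha^2/18$. The probability of neither in the first $L$ blocks is at most $(1-\alpha^2/18)^L\le\lambda$.

Next, fix the tables and suppose that the first hit occurs in one of these blocks. Condition on the run before that block, on its first state, on its observations, and on the hit. The last state of the block is then distributed exactly as the seed $r$. At the next time $s'$, the state has distribution $rT$, and $v_{s'}\ge\frac\lambda2\,rT$. The remaining window has length at least $L$, so Lemma 4.4 applies.

The escapes are again counted on disjoint events. In total, we obtain $\lambda+0.48+X_s(c)\le 1/2+X_s(c)$. ∎

### 4.2 Overall Approximation Error

We combine Lemmas 4.3 and 4.5 into our main result.

**Theorem 4.6 (Error and Size of the Reseeded Filter).** Let the HMM be $(w,\alpha)$-observable, and let the parameters satisfy (2). Then, for every $t$,
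$$\mathbb E\,\delta(\pi_t,q_t)\le60\,\lambda L.$$
In particular, let $\eta>0$ satisfy $\eta_k\le\eta\le1/(2w)$, and choose
$$\lambda=w\eta,\qquad\theta=\frac{\eta}{200\,kL},\qquad 1-p\le\frac{\eta}{200\,L}.$$
Then, for every $t$,
$$\mathbb E\,\delta(\pi_t,q_t)\le60\,w\eta L\qquad\text{and}\qquad\mathbb E\,|\operatorname{supp}q_t|=O(kwL^2).$$
Including the seeds, the filter reads $O(kwL^2)$ rows of $T$ per step, in expectation and averaged over a block. All constants are absolute.

*Proof.* Write $e_t=\mathbb E\,\delta(\pi_t,q_t)$. In every window, a union bound gives $\mathbb E X_s(\pi_s^-)\le3Lw\eta_k\le3\lambda L$. We use induction on $t$.

For $t<2Lw$, apply Lemma 4.3(i) with $s=0$ and $c=v_0=\pi_0^-$. This gives $e_t\le10\lambda L$.

For larger $t$, take the window of length $2L$. Put $c=\min(\pi_s^-,v_s)$ and $\beta=\delta(\pi_s^-,v_s)=1-\|c\|$. Neither depends on the tables of the window. If $s=0$, then $\beta=0$. Otherwise, reseeding moves $q_{s-1}$ by at most $\lambda$, and a transition does not increase distances. Hence
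$$\mathbb E\beta\le e_{s-1}+\lambda\le60\lambda L+\lambda.$$
Apply Lemma 4.3(ii) to $c$ and Lemma 4.5 to $\pi_s^--c$, which has norm $\beta$. By subadditivity,
$$e_t\le\Big(\frac15+\frac12\Big)\mathbb E\beta+2\lambda+7\lambda L+3\lambda L\le52\lambda L+3\lambda\le60\lambda L.$$

For the size, every state in the support of $q_t$ has mass at least $\theta$. Therefore $|\operatorname{supp}q_t|\le k+q_t(S\setminus A_t)/\theta$, and
$$\mathbb E\,|\operatorname{supp}q_t|\le k+\frac{\eta_k+e_t}{\theta}=O(kwL^2).$$
Computing and advancing a seed reads at most $wK_0$ rows per block, and $K_0=O(kwL)$. ∎

For $w=1$, the proof only uses that each transition matrix is stochastic and determined by the earlier observations. So the theorem also covers time-varying models, and controlled models whose actions are functions of the observations.

Without a floor, we obtain a counterpart of the bound $(1-p)/\gamma$ from [1]. It includes observations and holds when $\gamma=0$.

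**Corollary 4.7 (Top-$p$ Without Mixing).** Let the sensor be $\alpha$-observable and $p<1$. Put $L_0=\lceil200\alpha^{-2}\ln\frac1{1-p}\rceil$, $\theta=0$ and $\lambda=100L_0(1-p)$. If $\lambda\le1/2$, then, for all transition matrices and all $t$,
$$\mathbb E\,\delta(\pi_t,q_t)\le6000\,(1-p)\,L_0^2.$$

*Proof.* Take $k=n$, so that $\eta_k=0$. Since $\lambda\ge1-p$, we have $L\le L_0$, and (2) holds. ∎

Observability fails if two states have the same future. The argument still applies when the recent past reveals the current state.

**Corollary 4.8 (Guessing the Last State).** Suppose that a map $R:O^w\to S$ returns the last state of a block with probability at least $159/160$, whatever the first state is. Use the point mass at $R(g)$ as the seed. Then the conclusions of Theorem 4.6 hold with $\alpha=1$ in (2), without assuming observability.

*Proof.* Observability was used only for the probability of a hit and for (5). A hit now means that $R$ is correct, which has probability at least $159/160$.

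For (5), the word $hg$ is close if both $\hat a_{hg}$ and $\hat b_{hg}$ put mass at least $0.9$ on $R(g)$. By Markov's inequality, the blocks $g$ for which $\hat a_{hg}$ fails this test have $\sum_g\|a_{hg}\|\le\|a^h\|/16$. The same holds for $b$. By the Cauchy–Schwarz inequality, (5) holds with $\frac14+\frac14$ in place of $e^{-\alpha^2/200}$, and $\frac12\le e^{-1/200}$. ∎

## 5 Evaluation

We evaluate the filter analytically, for $w=1$. First, we determine its worst-case cost for sparse transitions. Second, we compare its error with that of all filters that avoid reading most of the model.

### 5.1 Sparsity and Runtime

Call an HMM *$d$-sparse* if its prior and every row of $T$ have at most $d$ nonzero entries. Fix $d\ge2$ and $0<\alpha<1$, and put
$$\rho=\frac{\ln d}{\ln\frac1{1-\alpha}}.$$
Constants in this subsection may depend on $\alpha$ and $d$.

The success probability $\alpha^2/9$ in Lemma 3.1 is too weak to give this exponent. With a list of guesses, we can raise it to almost $\alpha$.

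**Lemma 5.1 (Guessing a List).** For an $\alpha$-observable sensor and an integer $\ell\ge1$, there is a randomized rule that maps an observation to a list of at most $2\ell$ states. For every true state, the list contains it with probability at least $\alpha-3/\sqrt\ell$.

*Proof.* By the minimax theorem, it suffices to succeed against each prior $\mu$. List every state whose prior or posterior probability is at least $1/\ell$. Let $H$ be the set of states with prior at least $1/\ell$, and put $P(x,o)=\mu(x)G(x,o)$.

Take $a(x)=\pm\mu(x)$ with independent uniform signs outside $H$, and $a(x)=0$ on $H$. Then $\mathbb E|m(a)|\le\ell^{-1/2}$. Averaging (1) gives
$$\alpha(1-\mu(H))-\frac2{\sqrt\ell}\le\sum_o\Big(\sum_{x\notin H}P(x,o)^2\Big)^{1/2}\le P(\text{the state is listed and not in }H)+\frac1{\sqrt\ell}.$$
The last step holds because the unlisted states contribute at most $P(o)^2/\ell$ to the inner sum. Adding $\mu(H)$ proves the claim. ∎

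We count an arithmetic operation, a lookup of $G(x,o)$, and a draw from the precomputed rule $D$ as one step each.

**Theorem 5.2 (Runtime Independent of the Number of States).** Let the HMM be $d$-sparse with an $\alpha$-observable sensor, and let $0<\varepsilon\le1/2$. With parameters that depend only on $\alpha$, $d$ and $\varepsilon$, the reseeded filter has expected error at most $\varepsilon$ at every time. After preprocessing, its expected runtime in each time step is
$$O\big(\varepsilon^{-\rho}\log^{\rho+4}(1/\varepsilon)\big).$$

*Proof.* For $j\ge1$, put $\ell=\lceil9j^2/(1-\alpha)^2\rceil$. Apply Lemma 5.1 at every time, with fresh randomness.

For $t\ge j-1$, collect all states that can be reached in exactly $i$ steps from the list of time $t-i$, for some $0\le i<j$. There are at most $k=2\ell d^j$ such states. They include $S_t$ unless all $j$ lists fail. Given the state sequence, the failures are independent. So all lists fail with probability at most
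$$(1-\alpha+3/\sqrt\ell)^j\le(1-\alpha)^j(1+1/j)^j\le e\,(1-\alpha)^j.$$
For $t<j-1$, at most $d^j$ states are reachable at all. The set $A_t$ is at least as likely to contain $S_t$ as any other set of at most $k$ states chosen from the observations. Hence $\eta_k\le e(1-\alpha)^j$.

Choose $\lambda=\Theta(\varepsilon/\log(1/\varepsilon))$ with $60\lambda L\le\varepsilon$. Choose the least $j$ with $e(1-\alpha)^j\le\lambda$. Then $k=O(\lambda^{-\rho}\log^2(1/\lambda))$. Apply Theorem 4.6 with $\eta=\lambda$. Each active state has at most $d$ successors, and the top-$p$ set is found in linear time by weighted selection. The expected runtime is therefore $O(dkL^2)$. ∎

If each intersection in Example 2.3 has at most four successors, the start is known, and $\alpha=3/4$, then $\rho=1$. The cost per step is then nearly linear in $1/\varepsilon$ on networks of every size. In general, the exponent cannot be improved.

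**Theorem 5.3 (The Exponent Is Optimal).** For $0<\varepsilon\le(1-\alpha)/4$, there is a $d$-sparse HMM with an $\alpha$-observable sensor and a time $j$ such that the following holds. Every filter with expected error at most $\varepsilon$ at time $j$ outputs a distribution of expected support size at least $(4\varepsilon)^{-\rho}/(4d^2)$.

*Proof.* Let $j\ge0$ be the largest integer with $(1-\alpha)^{j+1}\ge4\varepsilon$. With probability $1/2$, the chain starts in an absorbing state $*$. Otherwise, it starts at the root of a $d$-ary tree of depth $j$ and descends uniformly to an absorbing leaf.

The state $*$ always emits a blank. Every other state emits its name with probability $\alpha$ and a blank otherwise. If $m(a)=0$, the blank entry of $aG$ is $\alpha\,a(*)$. So $\|aG\|=\alpha\|a\|$, and the sensor is $\alpha$-observable.

Let $W$ be the expected support size at time $j$. All observations up to time $j$ are blank with probability at least $1/2$. Given this event, the expected support size is at most $2W$. The joint probability of this event and a leaf is $\frac12(1-\alpha)^{j+1}\ge2\varepsilon$, spread evenly over the $d^j$ leaves. So the expected error is at least $2\varepsilon(1-2W/d^j)$, which forces $W\ge d^j/4$. Finally, $(1-\alpha)^{j+2}<4\varepsilon$ gives $d^{j+2}>(4\varepsilon)^{-\rho}$. ∎

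### 5.2 Comparison with Other Filters

Theorem 4.6 loses a factor of order $\alpha^{-2}\log(1/\eta)$ against the best $k$-state error. We show that this loss is unavoidable for filters that explore the model forwards.

A *row-reading filter* is any randomized algorithm that knows the prior and the sensor but learns about $T$ only by reading rows of its choice. It may backtrack and use unlimited memory and computation. Beam search, the bootstrap particle filter, and our filter for $w=1$ are of this kind.

**Theorem 5.4 (The Error Is Optimal).** Let $0<\alpha\le1/4$ and $0<\eta\le\alpha^5$. There are a time $t$ and a constant $c_0>0$ with the following property. For infinitely many $n$, there is a family of $n$-state HMMs, with a common start state and a common $\alpha$-observable sensor, all satisfying $\eta_2\le\eta$. If a row-reading filter reads at most $c_0n$ rows in expectation by time $t$ on each member, then, on some member,
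$$\mathbb E\,\delta(\pi_t,q_t)\ge\frac{\eta\ln(1/\eta)}{3000\,\alpha^2}.$$

*Proof.* We build a model in which every flip of a hidden bit is announced, but in a code that takes many rows to read.

*The model.* Let $M=CN$ for integers $C$ and $N$. A state consists of a bit and a location in $\{*\}\cup\{x_1,\dots,x_N\}\cup\{y_1,\dots,y_M\}$. Thus $n\le2(C+2)N$. The members of the family are indexed by maps $\sigma:\{1,\dots,N\}\to\{1,\dots,M\}$. We draw $\sigma$ uniformly and bound the average error.

The chain starts at $*$ with bit $0$. From $*$, it moves to a uniform $x_i$ with probability $\eta/2$ and stays otherwise. From $x_i$, it moves to $y_{\sigma(i)}$ and flips the bit. From any $y_j$, it returns to $*$. The location differs from $*$ with probability at most $\eta$, so $\eta_2\le\eta$.

The sensor produces two independent reports. The first equals the bit with probability $\frac12+\alpha$. The second is the name of the location with probability $1/2$ and a number otherwise. This number is $j$ at $y_j$, and uniform on $\{1,\dots,M\}$ at all other locations. On every real vector, the first channel retains at least the fraction $2\alpha$ of the norm, and the second at least $1/2$. Applying them one after the other shows that the sensor is $\alpha$-observable.

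Put $J=\lfloor\ln(1/\eta)/(44\alpha^2)\rfloor$ and $t=J+1$. The assumptions on $\alpha$ and $\eta$ give
$$J\ge\frac{\ln(1/\eta)}{88\alpha^2},\qquad\eta J\le\sqrt\eta,\qquad(1-\eta/2)^t\ge\frac12.$$

*The exact posterior knows the bit.* Count the reports that name some $y_j$ or give a number in the image of $\sigma$. The parity of this count equals the bit $b_t$, except with probability at most $(t+1)/C$. Let $f$ be the mass that the filter puts on bit $1$ at time $t$. The expected posterior mass of the wrong bit is at most twice the error probability of any guess. Therefore
$$\mathbb E\,\delta(\pi_t,q_t)\ge\mathbb E|f-b_t|-2(t+1)/C.\tag{7}$$

*The filter cannot read the announcement.* Let $E_0$ be the event that the chain stays at $*$ through time $t$. Let $Q$ be the joint distribution of $\sigma$, the filter's coins and the observations, given $E_0$.

For $1\le i\le J$, let $E_i$ be the event that the only excursion from $*$ up to time $t$ occupies times $i$ and $i+1$, and that both location reports at these times are numbers. Then $P(E_0)\ge1/2$ and $P(E_i)\ge\eta/16$.

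Obtain $Q_i$ from $Q$ by conditioning on numbers at times $i$ and $i+1$, and by drawing the bit reports from time $i+1$ on according to bit $1$. The $\chi^2$-divergence between the two distributions of a bit report is $16\alpha^2/(1-4\alpha^2)\le22\alpha^2$. Hence
$$\frac{dQ_i}{dQ}\le4\cdot3^J,\qquad\mathbb E_Q\Big(\frac{dQ_i}{dQ}\Big)^2\le4e^{22\alpha^2J}\le\frac4{\sqrt\eta}.\tag{8}$$

We can sample the true distribution given $E_i$ as follows. Sample from $Q_i$, choose an independent uniform index $\iota$, and overwrite $\sigma(\iota)$ by the number reported at time $i+1$. This changes the filter's run only if it reads a row with location $x_\iota$. The expected number of rows read is at most $2c_0n$ under $Q$, and by (8) at most $8\cdot3^Jc_0n$ under $Q_i$. So the run changes with probability at most $\xi=16\cdot3^J(C+2)c_0$. It follows that
$$\mathbb E|f-b_t|\ge\frac12\,\mathbb E_Qf+\frac\eta{16}\sum_{i=1}^J\mathbb E_{Q_i}(1-f)-\xi.$$

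*Two cases.* If $\mathbb E_Qf\ge\sqrt\eta/16$, the first term is at least $\eta J/32$. Otherwise, (8) and the Cauchy–Schwarz inequality give $\mathbb E_{Q_i}f\le1/2$ for every $i$, and the second term is at least $\eta J/32$. In both cases, (7) yields
$$\mathbb E\,\delta(\pi_t,q_t)\ge\frac{\eta\ln(1/\eta)}{2816\,\alpha^2}-\xi-\frac{2(t+1)}C.$$
Choose $C$ large and then $c_0$ small. Neither choice depends on $N$. ∎

The same construction shows that a concentrated posterior is not enough on its own. Make the bit report pure noise and take $J=\lfloor1/(2\eta)\rfloor$. The second moment in (8) is then $4$, and the two cases, with threshold $1/16$, give an error of at least $1/130$ however small $\eta$ is.

## 6 Conclusion

Observations can take the place of mixing in pruned filtering. With an observable sensor and one reinserted state per step, the error stays within a factor $O(\alpha^{-2}\log(1/\eta))$ of any bound $\eta$ on the best $k$-state error, at all times and for arbitrary transitions. For small $\alpha$ and $\eta\le\alpha^5$, no filter that reads only a vanishing fraction of the rows improves this factor by more than a constant. For $d$-sparse models, the worst-case cost of error $\varepsilon$ is $\varepsilon^{-\rho}$ per step up to logarithms, whatever the number of states.

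The guarantees hold in expectation under the model and not for adversarial observation sequences. The constants are not optimized, and the guessing rule for $w$ steps needs a table indexed by $O^w$. It remains open whether the factor $L^2$ in the number of active states can be replaced by a constant.
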